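\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\var}{var}

\title[Histogram Fluctuations and Change Detection]{Histogram Fluctuations and Minimax Change Detection for Noisy Expanding Interval Maps}
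\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider a piecewise expanding interval map driven by Gaussian noise of size \(\delta\), and suppose that only the histograms of a few windows of length \(n\) are recorded. A histogram estimates the invariant density, so a detector built from histograms appears to be blind to changes that preserve this density. We prove that it need not be. The sampling error of a histogram is correlated along the graph of the map, and one difference of two histograms is enough to locate that graph.

For mixing maps of smoothness \(s\), two histograms of one regime determine the map, away from its break points, to accuracy
\[
\varepsilon_*=\left(\frac{\delta^2}{\min\{n,1/\delta\}}\right)^{s/(2s+1)}.
\]
A third histogram reveals every change of this size, whether or not the invariant density changes. These statements hold up to logarithmic factors for all \(n\) above \(\delta^{-1/s}\), and the binned process is not assumed to be Markov.

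The rate is minimax optimal up to logarithmic factors, even if the unordered observations are known exactly. In this sense an unordered window is worth \(\min\{n,1/\delta\}\) ordered transitions. We also show that one histogram of a very long window does not permit consistent estimation.
\end{abstract}

\maketitle

\section{Introduction}

A histogram is among the cheapest summaries of a time series, since it needs one counter per bin and no time stamps. For a noisy chaotic map it estimates the invariant density, and comparing histograms is therefore a natural way to monitor the system. We ask how much of the dynamics such a comparison can see.

Our model is
\begin{equation}\label{eq:model}
X_{t+1}=T(X_t)+\delta\xi_t \pmod 1,
\qquad \xi_t\stackrel{\mathrm{i.i.d.}}{\sim}\mathcal N(0,1),
\end{equation}
where \(T\) is piecewise expanding. Rajput \cite{rajput} computes the stationary vector \(\widehat\pi_t\) of a regularised empirical transition matrix on each window and monitors \(\|\widehat\pi_t-\widehat\pi_0\|_1\). Assuming that the binned process is Markov, that paper gives finite-sample guarantees for changes of the invariant density. It leaves open the changes that preserve the density, and suggests comparing the transition matrices to find them. Such changes are plentiful; see, for example, \cite{psd}. A simple one replaces \(2x\) by \(3x\).

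The vector \(\widehat\pi_t\) is essentially the normalised histogram. Indeed, if a transition from the last observation to the first is added, each bin is entered as often as it is left, and the histogram is exactly stationary for the unregularised matrix. We show that the information about \(T\) is still present in the histogram, although it is absent from the mean.

Let \(H\) be the vector of counts in \(N\) bins \(I_1,\ldots,I_N\), and let \(\pi\) be the vector of bin probabilities. The covariance of \(H\) per unit time tends to
\begin{equation}\label{eq:GK}
\Sigma_{ij}=\sum_{\ell\in\mathbb Z}\bigl(\Prob(X_0\in I_i,\ X_\ell\in I_j)-\pi_i\pi_j\bigr).
\end{equation}
The term \(\ell=1\) forms a ridge along the graph of \(T\). The other terms form ridges along the graphs of the other iterates, and expansion forces these to have different slopes. If \(H'\) is a second histogram, the rank-one matrix \((H-H')(H-H')^\top/(2n)\) is a very noisy estimate of \(\Sigma\). A ridge passes through many entries, however, and summing along it averages the noise out.

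We prove the following results.

\begin{enumerate}
\item Two histograms of one regime, with about \(1/\delta\) bins, determine \(T\) to accuracy
\begin{equation}\label{eq:rate}
\varepsilon_*=\left(\frac{\delta^2}{\min\{n,1/\delta\}}\right)^{s/(2s+1)}
\end{equation}
up to a power of \(\log(1/\delta)\), where \(s\) is the smoothness of \(T\) (Theorem~\ref{thm:estimation}).

\item A baseline, a calibration and a window histogram detect every change of that size, with control of false alarms over many windows (Theorems~\ref{thm:null} and~\ref{thm:power}). For smooth circle maps, the baseline and window histograms alone detect every change larger than a logarithmic multiple of the bin width (Theorem~\ref{thm:two}).

\item No procedure based on a bounded number of unordered windows improves on \eqref{eq:rate} by more than a power of \(\log(n/\delta)\) (Theorem~\ref{thm:lower}). For \(n\le1/\delta\), even the time stamps do not help.

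\item One histogram of a very long window does not determine \(T\) to better than constant accuracy (Proposition~\ref{prop:one}).
\end{enumerate}

The closest earlier work concerns the broken sample problem, in which two unordered lists come from independent pairs \cite{bh,jwx}. There the joint law is known, and the task is to decide whether the lists are related. The idea of using correlations between histogram fluctuations appears in \cite{jwx}. Here the map is unknown and nonparametric, the data are dependent, and each list contains the inputs, the outputs and all further iterates together. Shuffled regression with vanishing noise is studied in \cite{dm} for monotone functions, which the marginal laws already identify. Linear dynamics is learned from unordered data in \cite{hs}, and Markov chains from time-ordered population counts in \cite{bs}. We know of no earlier convergence rate for recovering a nonparametric map from the histograms of its orbits.

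Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:recon} reconstructs the map, and Section~\ref{sec:detect} treats change detection. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:alg} summarises the algorithm, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Statistical and Dynamical Preliminaries}\label{sec:prelim}

We identify \([0,1)\) with the circle \(\TT\) and write \(\|x\|\) for the distance from \(x\) to the nearest integer. The symbol \(|\cdot|\) denotes the Euclidean norm of a vector and the Lebesgue measure of a set, and \(\var\) is the total variation of a function. The transfer operator of \eqref{eq:model} is \(P_\delta=Q_\delta P_T\), where \(P_T\) is the Frobenius--Perron operator and \(Q_\delta\) is Gaussian convolution. The \(\ell\)-step transition density is \(p_\ell(x,y)\).

\subsection{Assumptions}

Fix an integer \(s\ge2\) and constants \(\lambda>1\) and \(K\ge2\). Let \(\mathcal F\) be the class of maps satisfying the next two assumptions.

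\begin{assumption}[Expansion and smoothness]\label{ass:map}
Outside a set of at most \(K\) break points, \(T:\TT\to\TT\) is \(C^s\), with \(|T'|\ge\lambda\) and \(|T^{(j)}|\le K\) for \(1\le j\le s\).
\end{assumption}

\begin{assumption}[Mixing]\label{ass:mix}
The stationary density \(\rho\) satisfies \(K^{-1}\le\rho\le K\) and \(\var\rho\le K\), and
\[
\sup_{x,y}|p_\ell(x,y)-\rho(y)|\le K\delta^{-2}e^{-\ell/K},\qquad \ell\ge1 .
\]
\end{assumption}

\begin{remark}\label{rem:class}
For maps without break points, Assumption~\ref{ass:mix} follows from Assumption~\ref{ass:map} for all \(\delta\le1\), after enlarging \(K\). The usual cone argument applies \cite{baladi}, because \(Q_\delta\) preserves each cone \(\{|(\log f)'|\le a\}\) and \(p_1(x,\cdot)\) has Lipschitz norm \(O(\delta^{-2})\).

Assumption~\ref{ass:mix} also holds, with one \(K\) for all small \(\delta\), for a fixed covering map with \(\inf|T'|>2\), such as a beta map with \(\beta>2\). The variation and mixing bounds follow from \cite{kl}. The lower bound on \(\rho\) follows from the covering argument of \cite{liverani}, since \(Q_\delta\one_I\ge\frac13\one_I\) for intervals with \(|I|\ge\delta\).
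\end{remark}

\subsection{Histograms and scales}

Divide \(\TT\) into \(N\) equal bins, indexed by their centres. Let \(\bar x\) be the centre of the bin containing \(x\), and put \(Y_t=\bar X_t\). A \emph{window} is a stationary segment \(X_0,\ldots,X_{n-1}\) of \eqref{eq:model}. Its \emph{histogram} \(H\in\R^N\) counts the visits to each bin, and \(Z=H-n\pi\) is the centred histogram. Different windows are independent, except in Corollary~\ref{cor:scan}, where they are cut from one trajectory.

For a vector \(v\) and a union of bins \(U\), put \(v(U)=\sum_{i\in U}v_i\). For \(N\times N\) matrices put \(A(k)=\sum_{i,j}A_{ij}k_{ij}\). The matrix \(\Sigma\) is given by \eqref{eq:GK}, and
\[
\mu(k)=\E\,k(Y_0,Y_1).
\]

Define the bandwidth \(h\), the accuracy \(\varepsilon\) and the local sample size \(q\) by
\[
m=\min\{n,N\},\qquad h=(N^2m)^{-1/(2s+1)},\qquad \varepsilon=h^s,\qquad q=mh,
\]
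so that \(N\varepsilon=q^{-1/2}\). We also use
\[
L=\log(1/\delta),\qquad \tau=\lceil L^2\rceil,\qquad w=L/N,\qquad \eta=L^{11}q^{-1/2},\qquad \mathcal E=\eta nh .
\]
Throughout Sections~\ref{sec:prelim}--\ref{sec:detect} we assume
\begin{equation}\label{eq:standing}
\delta\le\delta_0(s,\lambda,K),\qquad N\delta\le2,\qquad q\ge L^{26}.
\end{equation}
There is no upper bound on \(n\). If \(N=\lceil1/\delta\rceil\) and \(n\ge\delta^{-1/s}L^{33}\), then the last two conditions hold for small \(\delta\), and \(\varepsilon\) is comparable to \(\varepsilon_*\).

Constants \(C,c>0\) depend only on \(s,\lambda,K\), and \(o(\cdot)\) refers to \(\delta\to0\), uniformly in everything else. From \eqref{eq:standing},
\begin{equation}\label{eq:scales}
\begin{gathered}
h=o(1),\qquad \varepsilon=o(w),\qquad \eta\le L^{-2},\qquad \eta w=L^{12}\varepsilon,\qquad \tau w=o(\eta h),\\
LN^{-2}\le h\varepsilon,\qquad \mathcal E\ge L^{11}\max\{1,\sqrt{nh},\,n/N\}.
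\end{gathered}
\end{equation}
\emph{With high probability} means with probability at least \(1-e^{-cL^2}\). An intersection of \(e^{CL}\) such events again holds with high probability.

\subsection{Tube matrices}

Let \(\mathcal J\) be the set of arcs made of \(\lceil Nh\rceil\) consecutive bins. Each has length between \(h\) and \(2h\). For \(J\in\mathcal J\) with left endpoint \(x_J\), let \(\mathcal P_J\) consist of the polynomials
\[
g(x)=\sum_{j=0}^{s-1}c_j(x-x_J)^j,\qquad c_j\in\varepsilon\mathbb Z,\quad |c_j|\le K+1,\quad |c_1|\ge\lambda^{3/4}.
\]
We call \(|c_1|\) the \emph{slope} of \(g\). Put \(u(x)=(x-x_J)/|J|\) and \(\gamma=(8K)^{-2s}\), and let \(r=r(x,y)\) be the representative of \(y-g(x)\) in \([-\frac12,\frac12)\). For bin centres \(x,y\), define
\begin{align*}
b_g^\alpha(x,y)&=\one_J(x)\,\one\{|r|\le\alpha w\}, && \alpha\in\{\gamma,1\},\\
k_g^j(x,y)&=\one_J(x)\,u(x)^j\,\frac rw\,\one\{|r|\le w\}, && 0\le j<s,\\
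d_J(x,y)&=\one_J(x)\,\one\{x=y\}.
\end{align*}
The matrices \(b_g^\alpha\) measure mass in a tube around the graph of \(g\), and the matrices \(k_g^j\) measure its displacement within the tube.

Let \(\mathcal K\) be the set of all these matrices. It has at most \(CN\varepsilon^{-s}\le e^{CL}\) elements. Each has entries in \([-1,1]\), with at most \(CL\) nonzero entries in any row or column, so its operator norm is at most \(CL\). Its nonzero rows lie in an arc of length \(Ch\), and so do its nonzero columns.

We call \(J\) \emph{regular} for \(T\) if its closure contains no break point. In that case \(g\in\mathcal P_J\) is \emph{shallow} for \(T\) if its slope is at most \(|T'(x_J)|+\varepsilon\). Since \(h=o(1)\), a shallow polynomial satisfies
\begin{equation}\label{eq:shallow}
\lambda^{1/2}\le|g'|\le\lambda^{1/2}|T'|\qquad\text{on }J.
\end{equation}
Rounding the Taylor coefficients of \(T\) at \(x_J\) gives a shallow polynomial \(g_{T,J}\in\mathcal P_J\) with \(\sup_J\|T-g_{T,J}\|\le C\varepsilon\).

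\section{Finite-Sample Reconstruction of the Map}\label{sec:recon}

Let \(T\in\mathcal F\). We show in turn that quadratic forms in \(Z\) estimate \(\Sigma(k)\), that \(\Sigma(k)\) is close to \(\mu(k)\) on shallow tubes, and that the numbers \(\mu(k)\) locate \(T\).

\subsection{Concentration of histogram statistics}

We use Freedman's inequality \cite{freedman} in the following form. If a martingale \(M\) starts at zero and has increments bounded by \(b\), then
\[
\Prob\Bigl(\max_{t\le n}|M_t|>2\sqrt{vx}+2bx,\ \langle M\rangle_n\le v\Bigr)\le2e^{-x},
\]
where \(\langle M\rangle\) is the predictable variation. We always take \(x=\tau\).

\begin{lemma}\label{lem:linear}
Let \(\phi_t=\phi(X_{t-1},X_t)\) with \(\phi\) bounded, and put \(\|\phi\|_2^2=\E\phi_1^2\). With high probability, a sum over \(n\) given consecutive times satisfies
\[
\Bigl|\sum_t(\phi_t-\E\phi_t)\Bigr|\le C\tau^2\bigl(\sqrt n\,\|\phi\|_2+\|\phi\|_\infty\bigr).
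\]
In particular, for fixed \(v\in\R^N\) and \(J\in\mathcal J\), with high probability
\begin{equation}\label{eq:linear}
|v^\top Z|\le|v|\sqrt{\mathcal E},\qquad Z(J)=o(\mathcal E).
\end{equation}
\end{lemma}

\begin{proof}
Extend the chain to all integer times and write
\[
\phi_t-\E\phi_t=\bigl(\phi_t-\E[\phi_t\mid X_{t-\tau}]\bigr)+\psi(X_{t-\tau}).
\]
Assumption~\ref{ass:mix} gives \(|p_{\tau-1}(x,\cdot)-\rho|\le\rho\). Along each residue class modulo \(\tau\), the first terms are therefore martingale differences with conditional variance at most \(2\|\phi\|_2^2\). Freedman's inequality bounds the sum over each class by \(C(\sqrt{n\tau}\|\phi\|_2+\tau\|\phi\|_\infty)\).

The function \(\psi\) is centred and bounded by \(\|\phi\|_2\). Hence \(\Psi(x)=\sum_{\ell\ge0}\E_x\psi(X_\ell)\) is bounded by \(C\tau\|\phi\|_2\), and \(\psi(x)=\Psi(x)-\E_x\Psi(X_1)\). The sum of the second terms is thus a martingale with increments at most \(C\tau\|\phi\|_2\), plus two boundary terms of that size. With high probability it is at most \(C\tau\sqrt{n\tau}\|\phi\|_2\).

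For \eqref{eq:linear}, the bounds obtained are \(C\tau^2(1+\sqrt{n/N})|v|\) and \(C\tau^2\sqrt{nh}\). Now use \eqref{eq:scales}.
\end{proof}

\begin{proposition}\label{prop:quadratic}
Let \(Z'\) be the centred histogram of an independent window, generated by any map in \(\mathcal F\). With high probability, for all \(k\in\mathcal K\),
\[
Z^\top kZ=n\Sigma(k)+o(\mathcal E),\qquad Z^\top kZ'=o(\mathcal E).
\]
\end{proposition}

\begin{proof}
Fix \(k\). We bound both errors by \(C\tau^5(1+\sqrt{nw})\sqrt{nh}\), which is at most \(CL^{-1/2}\mathcal E\). A union bound over \(\mathcal K\) then finishes the proof.

By Lemma~\ref{lem:linear}, every coordinate of \(k^\top Z\) is at most \(C\tau^2(1+\sqrt{nw})\) in absolute value. This vector is supported in an arc of length \(Ch\). Conditioning on \(Z\) and applying the lemma to \(Z'\) proves the second estimate.

For the first we use Gordin's martingale decomposition \cite{gordin}. Let \(\mathbf e(x)\) be the coordinate vector of the bin containing \(x\), and put
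\[
G(x)=\sum_{\ell\ge0}\bigl(\E_x\mathbf e(X_\ell)-\pi\bigr),\qquad
D_t=G(X_t)-\E[G(X_t)\mid X_{t-1}],\qquad M_t=\sum_{i=1}^tD_i .
\]
Then
\begin{equation}\label{eq:gordin}
Z=M_n+G(X_0)-G(X_n).
\end{equation}
Also \(\E D_1D_1^\top=\Sigma\), because both sides are the limit of \(n^{-1}\E ZZ^\top\).

For a union of bins \(U\), write \(\|v\|_U=\sum_{i\in U}|v_i|\). Splitting the series for \(G\) at \(\ell=\tau\) gives
\[
\|G(x)\|_{\TT}+\|D_t\|_{\TT}\le C\tau,\qquad \E\|D_t\|_U\le C\tau|U|.
\]
By Lemma~\ref{lem:linear}, with high probability \(\sum_{t\le n}\E[\|D_t\|_U^2\mid X_{t-1}]\le C\tau^4(1+n|U|)\). If the vectors \(v_i\) are predictable, supported in \(U\) and have entries in \([-1,1]\), Freedman's inequality then gives, with high probability,
\begin{equation}\label{eq:predictable}
\max_{t\le n}\Bigl|\sum_{i\le t}v_i^\top D_i\Bigr|\le C\tau^{5/2}\bigl(1+\sqrt{n|U|}\bigr).
\end{equation}
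Apply this to the rows and columns of \(k\). All coordinates of \(kM_t\) and \(k^\top M_t\), for all \(t\le n\), are then bounded by \(B=C\tau^{5/2}(1+\sqrt{nw})\).

Now expand
\[
M_n^\top kM_n=\sum_tM_{t-1}^\top kD_t+\sum_tD_t^\top kM_{t-1}+\sum_tD_t^\top kD_t .
\]
For the first sum use \eqref{eq:predictable} with \(|U|\le Ch\) and \(v_t=k^\top M_{t-1}/B\), replaced by zero whenever an entry lies outside \([-1,1]\). This bounds the sum by \(C\tau^{5/2}B\sqrt{nh}\). The second sum is treated in the same way.

The terms of the third sum are at most \(C\tau\|D_t\|_J\) in absolute value, where \(J\) is the arc of \(k\). They are therefore bounded by \(C\tau^2\) and have second moment at most \(C\tau^4h\). By Lemma~\ref{lem:linear}, their sum is \(n\Sigma(k)+O(\tau^4\sqrt{nh})\). Finally, the boundary terms in \eqref{eq:gordin} change the quadratic form by at most \(C\tau B+C\tau^2\).
\end{proof}

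\subsection{Separating the map from its iterates}

\begin{lemma}\label{lem:transversal}
For every \(\ell\ne0\), \(\Prob(\|X_\ell-X_0\|\le2w)\le Cw\). If \(g\in\mathcal P_J\) is shallow for \(T\), then for every integer \(\ell\ne1\),
\[
\Prob\bigl(X_0\in J,\ \|X_\ell-g(X_0)\|\le2w\bigr)\le Cw .
\]
\end{lemma}

\begin{proof}
Fix the noise, and put \(F_0=\mathrm{id}\) and \(F_{j+1}=T\circ F_j+\delta\xi_j\). Let \(\mathcal C\) consist of \(0\) and the break points. For \(\ell\ge1\), cut \(\TT\) at all \(x\) such that \(F_j(x)\in\mathcal C\) for some \(j<\ell\). On each resulting interval \(I\), the map \(F_\ell\) has a monotone \(C^2\) lift whose image has length at most \(K\). Moreover \(\sup_I|F_\ell'|\le C\inf_I|F_\ell'|\), because \(|F_j(I)|\le\lambda^{j+1-\ell}\) for \(j<\ell\) and \(\log|T'|\) is Lipschitz between break points.

Put \(W_\ell=\sum_I1/\inf_I|F_\ell'|\). We claim that \(\E W_\ell\le C\). Assign to each \(I\) its left endpoint \(x\) and the first \(j\) with \(F_j(x)\in\mathcal C\). The distortion bound gives
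\[
W_\ell\le C\sum_{j<\ell}\lambda^{j-\ell}\sum_{z\in\mathcal C}\ \sum_{x:\,F_j(x)=z}\frac1{|F_j'(x)|},
\]
where \(x\) runs over points near which \(F_j\) is smooth. The innermost sum has expectation \((P_\delta^j1)(z)\). Since \(1\le K\rho\), this is at most \(K\rho(z)\le K^2\), which proves the claim.

For \(\ell\ge2\) we have \(|F_\ell'|\ge\lambda|T'|\), so \eqref{eq:shallow} gives \(|(F_\ell-g)'|\ge c|F_\ell'|\) on \(I\cap J\). This set consists of at most two intervals, on each of which \(F_\ell-g\) is monotone with image of bounded length. Hence \(\|F_\ell-g\|\le2w\) on a subset of measure at most \(Cw/\inf_I|F_\ell'|\). Since \(X_0\) is independent of the noise and has density at most \(K\), the required probability is at most \(Cw\,\E W_\ell\le Cw\).

For a negative lag \(-\ell\), stationarity turns the event into \(\{X_\ell\in J,\ \|g(X_\ell)-X_0\|\le2w\}\). The same argument applies to \(g\circ F_\ell-\mathrm{id}\) on the boundedly many components of \(I\cap F_\ell^{-1}J\), where its derivative is at least \((1-\lambda^{-1})|F_\ell'|\) in absolute value. It also applies to \(F_\ell-\mathrm{id}\), which gives the first assertion. For lag zero, use \(|g'-1|\ge\lambda^{1/2}-1\).
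\end{proof}

\begin{proposition}\label{prop:ridge}
For every \(J\in\mathcal J\), we have \(\Sigma(d_J)=\pi(J)+o(\eta h)\). If \(g\) is shallow for \(T\) and \(k\) is one of the matrices \(b_g^\alpha,k_g^j\), then
\[
\Sigma(k)=\mu(k)+o(\eta h).
\]
\end{proposition}

\begin{proof}
We have \(\Sigma(k)=\sum_\ell(\E k(Y_0,Y_\ell)-\pi^\top k\pi)\). The function \(k(\bar x,\bar y)\) vanishes unless \(x\in J\) and \(\|y-g(x)\|\le2w\). Thus \(|\pi^\top k\pi|\le Cw\), and by Assumption~\ref{ass:mix} the terms with \(|\ell|>\tau\) sum to \(O(w)\). By Lemma~\ref{lem:transversal}, each remaining term with \(\ell\ne1\) is \(O(w)\). The total error is \(O(\tau w)=o(\eta h)\). The proof for \(d_J\) is the same, with \(\ell=0\) as the surviving term.
\end{proof}

\subsection{Locating the graph inside a tube}

\begin{lemma}\label{lem:locate}
Let \(J\) be regular for \(T\), let \(g\in\mathcal P_J\) and \(\alpha\in\{\gamma,1\}\), and put
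\[
\Delta=\sup_J\|T-g\|,\qquad \Theta=\frac wh\max_{0\le j<s}|\mu(k_g^j)|.
\]
\begin{enumerate}
\item[(a)] If \(\Delta\le\alpha w/2\), then \(\mu(b_g^\alpha)=(1-o(1))\pi(J)\).
\item[(b)] If \(\mu(b_g^\alpha)\ge h/(4K)\), then \(\Delta\le\alpha w/(2\gamma)\).
\item[(c)] If \(\Delta\le w/2\), then \(\Theta\le C(\Delta+\varepsilon)\) and \(\Delta\le C(\Theta+\varepsilon)\).
\end{enumerate}
\end{lemma}

\begin{proof}
On the event \(X_0\in J\) we have, modulo one,
\begin{equation}\label{eq:residual}
r(Y_0,Y_1)=(T-g)(X_0)+\delta\xi_0+(Y_1-X_1)+\bigl(g(X_0)-g(Y_0)\bigr).
\end{equation}
The last two terms are \(O(1/N)\). Since \(N\delta\le2\), the last three terms together are at most \(\gamma w/2\) in absolute value, except with conditional probability \(e^{-cL^2}\) given \(X_0\). This proves (a).

Under the hypothesis of (b), it also shows that \(E=\{x\in J:\|T(x)-g(x)\|\le2\alpha w\}\) has measure at least \(h/(8K^2)\). As \(T-g\) varies by \(o(1)\) on \(J\), one lift of \(T\) satisfies \(|T-g|\le2\alpha w\) on all of \(E\). Write \(T-g=p+O(\varepsilon)\) with \(p\) a polynomial of degree less than \(s\). The Remez inequality \cite{be} gives
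\[
\sup_J|p|\le(4|J|/|E|)^{s-1}\sup_E|p|\le3(64K^2)^{s-1}\alpha w,
\]
and (b) follows from the choice of \(\gamma\).

For (c), choose the lift with \(|T-g|\le w/2\). We claim that
\begin{equation}\label{eq:moment}
w\,\mu(k_g^j)=\int_Ju^j\,(T-g)\,\rho\,dx+O(h\varepsilon).
\end{equation}
Put \(a(x)=\one_J(x)u(\bar x)^j\). Up to \(O(e^{-cL^2})\), the left side is the expectation of \(a(X_0)\) times the right side of \eqref{eq:residual}. The first term gives the stated integral, with an error \(O(w/N)\) from replacing \(u(\bar x)\) by \(u(x)\). The noise term gives zero.

For the other two terms, note that \(\omega(x)=\bar x-x\) has mean zero on each bin. Hence \(|\int\omega\phi|\le N^{-2}\var\phi\) for every \(\phi\). The third term is \(\int\omega\,P_\delta(a\rho)\). Here \(\var P_\delta(a\rho)\le\var P_T(a\rho)\le C\), because \(T\) is \(C^2\) and injective on \(J\). The fourth term is \(-\int\omega(x)a(x)g'(\bar x)\rho(x)\,dx+O(N^{-2})\). Both are \(O(N^{-2})\). The total error is \(O(LN^{-2})\), which proves \eqref{eq:moment} by \eqref{eq:scales}.

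The bound on \(\Theta\) is now immediate. Conversely, write \(T-g=p+O(\varepsilon)\) as above. The coefficients of \(p\) in the basis \(u^j\) are at most \(C\sup_J|p|\), so
\[
ch\sup_J|p|^2\le\int_Jp^2\rho\,dx\le Ch(\Theta+\varepsilon)\sup_J|p|.
\]
This gives the bound on \(\Delta\).
\end{proof}

\subsection{The estimator}

Let \(H,H'\) be the histograms of two windows generated by \(T\), and put
\[
\Gamma=\frac{(H-H')(H-H')^\top}{2n}.
\]
Call \(g\in\mathcal P_J\) \emph{accepted} if
\[
\Gamma(b_g^\gamma)\ge\frac h{3K}\qquad\text{and}\qquad\max_{0\le j<s}|\Gamma(k_g^j)|\le\eta h .
\]
The second condition is an approximate form of the normal equations of local polynomial regression \cite{stone}, with \(\Gamma\) in place of the unobserved transition frequencies. Let \(\widehat g_J\) be an accepted polynomial of least slope, or zero if there is none. Set \(\widehat T(x)=\widehat g_J(x)\), where \(J\) is the arc whose first bin contains \(x\).

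\begin{theorem}\label{thm:estimation}
Assume \eqref{eq:standing} and \(T\in\mathcal F\). With probability at least \(1-e^{-cL^2}\),
\[
\|\widehat T(x)-T(x)\|\le CL^{12}\varepsilon
\]
for all \(x\) at distance more than \(2h\) from the break points of \(T\).
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:quadratic} and~\ref{prop:ridge}, with high probability \(\Gamma(k)=\mu(k)+o(\eta h)\) for all tube matrices of all shallow polynomials. The arc \(J\) attached to \(x\) is regular, and \(\pi(J)\ge h/K\). By Lemma~\ref{lem:locate}(a) and (c), the polynomial \(g_{T,J}\) is accepted.

Since \(\widehat g_J\) has least slope, it is also shallow. It therefore satisfies the hypothesis of Lemma~\ref{lem:locate}(b) with \(\alpha=\gamma\), and has \(\Theta\le2\eta w\). Part (b) gives \(\Delta\le w/2\), and part (c) then gives \(\Delta\le C(\eta w+\varepsilon)\le CL^{12}\varepsilon\).
\end{proof}

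\begin{remark}
For \(n\ge N\) we have \(\varepsilon=N^{-3s/(2s+1)}\), which is polynomially smaller than the width of a bin.
\end{remark}

\section{Change Detection via Histogram Fluctuations}\label{sec:detect}

Let \(H_0\) and \(H_0'\) be a baseline and a calibration histogram, both generated by \(T_0\in\mathcal F\). Let \(H_1\) be the histogram of the current window, generated by \(T_1\in\mathcal F\). Neither map is known. We attach the same subscripts to \(Z,\pi,\Sigma,\mu\). Define
\[
A=\frac1n(H_1-H_0)(H_1-H_0')^\top-\frac1{2n}(H_0-H_0')(H_0-H_0')^\top
\]
and the score
\[
S^*=\frac1h\max\Bigl\{\max_{k\in\mathcal K}|A(k)|,\ \max_{J\in\mathcal J}\frac{|H_1(J)-H_0(J)|}n\Bigr\}.
\]
An alarm is raised when \(S^*>\eta\).

Put \(f=n(\pi_1-\pi_0)\). By Proposition~\ref{prop:quadratic} and \eqref{eq:linear}, with high probability, for all \(k\in\mathcal K\) and \(J\in\mathcal J\),
\begin{equation}\label{eq:expansion}
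\begin{aligned}
nA(k)&=R(k)+n(\Sigma_1-\Sigma_0)(k)+o(\mathcal E),\\
H_1(J)-H_0(J)&=f(J)+o(\mathcal E).
\end{aligned}
\end{equation}
Here \(R(k)\) collects the terms containing \(f\), and it satisfies
\begin{equation}\label{eq:R}
|R(k)-f^\top kf|\le2\bigl(|kf|+|k^\top f|\bigr)\sqrt{\mathcal E}.
\end{equation}

\subsection{False-alarm control}

\begin{theorem}\label{thm:null}
Assume \eqref{eq:standing}. If \(T_1=T_0\), then \(\Prob(S^*>\eta)\le e^{-cL^2}\).
\end{theorem}

\begin{proof}
Here \(f=0\) and \(\Sigma_1=\Sigma_0\), so \eqref{eq:expansion} gives \(S^*=o(\eta)\).
\end{proof}

\begin{corollary}\label{cor:scan}
Cut the baseline window, the calibration window and a finite family \(\mathcal T\) of later windows from one trajectory of \(T_0\). Leave gaps of \(\tau\) steps before, between and after the first two windows. The windows in \(\mathcal T\) may overlap. Then the probability of any alarm is at most \(|\mathcal T|e^{-cL^2}\).
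\end{corollary}

\begin{proof}
By Assumption~\ref{ass:mix}, each triple of windows is within \(3K\delta^{-2}e^{-\tau/K}\) in total variation of an independent stationary triple. Apply Theorem~\ref{thm:null} and a union bound.
\end{proof}

\subsection{Detection of an arbitrary change}

Let \(d(T_0,T_1)\) be the supremum of \(\|T_0(x)-T_1(x)\|\) over all \(x\) at distance more than \(2h\) from the break points of both maps. For maps without break points, this is the uniform distance.

\begin{theorem}\label{thm:power}
Assume \eqref{eq:standing}. If \(T_0,T_1\in\mathcal F\) and \(d(T_0,T_1)\ge L^{14}\varepsilon\), then
\[
\Prob(S^*>\eta)\ge1-e^{-cL^2}.
\]
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:expansion} and \eqref{eq:R} hold and that \(S^*\le\eta\). We show that \(d(T_0,T_1)\le CL^{13}\varepsilon\).

We first check that a change of density cannot cancel a change of covariance. The second part of the score gives \(|f(J)|\le2\mathcal E\). By Proposition~\ref{prop:ridge}, \(n(\Sigma_1-\Sigma_0)(d_J)=f(J)+o(\mathcal E)\). Hence
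\begin{equation}\label{eq:Rdiag}
|R(d_J)|\le C\mathcal E\qquad\text{for all }J\in\mathcal J.
\end{equation}
By \eqref{eq:R}, \(|f\one_J|^2\le C\mathcal E+4|f\one_J|\sqrt{\mathcal E}\), so \(|f\one_J|^2\le C\mathcal E\). Every \(k\in\mathcal K\) has operator norm at most \(CL\), and its nonzero rows and columns are covered by boundedly many arcs of \(\mathcal J\). Using \eqref{eq:R} again, we obtain
\begin{equation}\label{eq:Rall}
|R(k)|\le CL\mathcal E\qquad\text{for all }k\in\mathcal K.
\end{equation}
It follows from \eqref{eq:expansion} that \(|(\Sigma_1-\Sigma_0)(k)|\le CL\eta h\).

Now let \(J\) be regular for both maps. Choose \(i\in\{0,1\}\) minimising \(|T_i'(x_J)|\), and put \(g=g_{T_i,J}\). This polynomial is shallow for both maps. By Proposition~\ref{prop:ridge}, its tube matrices satisfy
\[
|\mu_1(k)-\mu_0(k)|\le CL\eta h=o(h).
\]
Applying Lemma~\ref{lem:locate}(a) and (c) to \(T_i\), we deduce that
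\[
\mu_{1-i}(b_g^\gamma)\ge\frac h{4K},\qquad \max_j|\mu_{1-i}(k_g^j)|\le CL\eta h .
\]
Parts (b) and (c), applied to \(T_{1-i}\), now give \(\sup_J\|T_{1-i}-g\|\le CL\eta w=CL^{13}\varepsilon\). Since \(\sup_J\|T_i-g\|\le C\varepsilon\), and every point in the definition of \(d\) lies in such an arc, the proof is complete.
\end{proof}

\subsection{Detection from two histograms}

The calibration window can be omitted at a coarser resolution. Put
\[
\Gamma=\frac{(H_1-H_0)(H_1-H_0)^\top}{2n},\qquad \bar\pi=\frac{H_0+H_1}{2n}.
\]
For each \(J\), let \(g=g(J)\) have least slope among the polynomials in \(\mathcal P_J\) with \(\Gamma(b_g^\gamma)\ge h/(3K)\). Raise an alarm unless, for every \(J\), this polynomial exists and
\begin{equation}\label{eq:twotest}
|\Gamma(d_J)-\bar\pi(J)|\le\eta h,\qquad \Gamma(b_g^1)\ge\bar\pi(J)-\frac h{3K}.
\end{equation}

\begin{theorem}\label{thm:two}
Assume \eqref{eq:standing}, and let \(T_0,T_1\in\mathcal F\) have no break points. With high probability, this test raises no alarm if \(T_0=T_1\), and raises an alarm if \(d(T_0,T_1)>L/(\gamma N)\).
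\end{theorem}

\begin{proof}
As in \eqref{eq:expansion}, with high probability
\[
2n\Gamma(k)=R(k)+n(\Sigma_0+\Sigma_1)(k)+o(\mathcal E),\qquad
2\bar\pi(J)=\pi_0(J)+\pi_1(J)+o(\eta h),
\]
for a remainder \(R\) satisfying \eqref{eq:R}.

Suppose that \(T_0=T_1\). Then \(R=0\), and the first condition in \eqref{eq:twotest} follows from Proposition~\ref{prop:ridge}. As in the proof of Theorem~\ref{thm:estimation}, \(g(J)\) exists, is shallow and lies within \(w/2\) of \(T_0\). The second condition follows from Lemma~\ref{lem:locate}(a) with \(\alpha=1\).

For general \(T_0,T_1\), suppose that there is no alarm. The first condition gives \eqref{eq:Rdiag}, and hence \eqref{eq:Rall}. Thus \(2\Gamma(k)=\mu_0(k)+\mu_1(k)+o(h)\) for polynomials that are shallow for both maps. Choose \(i\) as in the preceding proof. By Lemma~\ref{lem:locate}(a), the polynomial \(g_{T_i,J}\) meets the threshold \(h/(3K)\), so \(g=g(J)\) is shallow for both maps. Since \(\mu_j(b_g^1)\le\pi_j(J)\), the second condition forces
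\[
\mu_j(b_g^1)\ge\pi_j(J)-\frac{2h}{3K}-o(h)\ge\frac h{4K},\qquad j=0,1.
\]
By Lemma~\ref{lem:locate}(b), both maps lie within \(w/(2\gamma)\) of \(g\) on \(J\). Hence \(d(T_0,T_1)\le w/\gamma\).
\end{proof}

\section{Information-Theoretic Limits}\label{sec:lower}

We now drop \eqref{eq:standing} and allow the observer to see the exact unordered window
\[
\Xi=\{X_0,\ldots,X_{n-1}\},
\]
which determines every histogram. Let \(n\ge2\) and \(L_n=\log(n/\delta)\). Assume that \(\lambda<2\) and that \(K\) exceeds a suitable absolute constant. By Remark~\ref{rem:class}, \(\mathcal F\) then contains an open \(C^s\)-neighbourhood \(\mathcal U\) of the doubling map that does not depend on \(\delta\).

If several observations have nearly the same image under \(T\), the observer cannot tell which successor belongs to which. Successors cannot be exchanged freely, because the data must remain a single path. One can, however, reorder the excursions between these observations, as in the theory of Markov exchangeability \cite{df}. This leads to random cyclic permutations.

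\subsection{Information after a random cyclic permutation}

The next lemma rests on a second-moment computation over permutations, a method also used in \cite{bh,jwx}.

\begin{lemma}\label{lem:cycle}
Let \(\nu\ge4\), and let \(a,v\in\R^\nu\) each have coordinate sum zero, with \(|v|\le1\). Let \(\xi\) be standard Gaussian in \(\R^\nu\), and let \(\sigma\) be the matrix of an independent uniform \(\nu\)-cycle. Put \(\zeta=\sigma(v+\xi)\). Then
\[
\E\bigl(\E[a^\top\xi\mid\zeta]\bigr)^2\le C|a|^2\Bigl(\frac1{\nu^2}+\frac{|v|^2}\nu\Bigr).
\]
\end{lemma}

\begin{proof}
All \(L^p\) norms refer to standard Gaussian measure. The density of \(\zeta\) with respect to this measure is \(\Lambda_v(z)=\E_\sigma\exp(z^\top\sigma v-|v|^2/2)\). With \(\dot\Lambda=\partial_t\Lambda_{v+ta}|_{t=0}\), the quantity to be bounded is
\[
\|\dot\Lambda^2/\Lambda_v\|_1\le\|\dot\Lambda\|_4^2\,\|1/\Lambda_v\|_2 .
\]
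Jensen's inequality gives \(\|1/\Lambda_v\|_2\le e^{3/2}\).

The Ornstein--Uhlenbeck operator with correlation \(1/\sqrt3\) sends \(\Lambda_{\sqrt3x}\) to \(\Lambda_x\). By Nelson's theorem \cite{nelson}, it has norm one from \(L^2\) to \(L^4\). Let \(\sigma'\) be an independent copy of \(\sigma\), and write \([x,y]=(\sigma x)^\top\sigma'y\). The Gaussian inner product of \(\Lambda_x\) and \(\Lambda_y\) is \(\E e^{[x,y]}\). Differentiating this identity in both arguments, and using \(|[v,v]|\le1\), gives
\begin{equation}\label{eq:hyper}
\begin{aligned}
\|\dot\Lambda\|_4^2&\le\E\Bigl[\bigl(3[a,a]+9[a,v][v,a]\bigr)e^{3[v,v]}\Bigr]\\
&\le3\,\E[a,a]+C\,\E\bigl|[a,a][v,v]\bigr|+C\,\E\bigl|[a,v][v,a]\bigr| .
\end{aligned}
\end{equation}
Since \(\E\sigma a=-a/(\nu-1)\), we have \(\E[a,a]=|a|^2/(\nu-1)^2\).

For \(x\) with sum zero, put \(M^x=\E(\sigma x)(\sigma x)^\top\). The predecessors of two distinct indices \(j,j'\) in a uniform cycle are uniformly distributed over the \((\nu-1)(\nu-2)\) pairs \((i,i')\) with \(i\ne j\), \(i'\ne j'\), \(i\ne i'\) and \((i,i')\ne(j',j)\). Summing over them gives
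\[
M^x_{jj}=\frac{|x|^2-x_j^2}{\nu-1},\qquad
M^x_{jj'}=-\frac{|x|^2-x_j^2-x_{j'}^2}{(\nu-1)(\nu-2)} .
\]
The Frobenius norm of \(M^x\) is therefore at most \(C|x|^2/\sqrt\nu\). For \(x,y\) with sum zero, it follows that
\[
\E[x,y]^2=\operatorname{tr}(M^xM^y)\le C|x|^2|y|^2/\nu .
\]
Applying the Cauchy--Schwarz inequality in \eqref{eq:hyper} proves the lemma.
\end{proof}

\subsection{Information in an unordered window}

\begin{proposition}\label{prop:fisher}
Let \(T\in\mathcal F\) preserve Lebesgue measure, and let \(J\) be any arc with \(\delta\le|J|\le\frac12\). Let \(\phi:\TT\to[-1,1]\) vanish outside \(T^{-1}J\) and satisfy \(\E[\phi(X_0)\mid T(X_0)]=0\). Then
\[
\E\Bigl(\E\Bigl[\,\sum_{t=0}^{n-2}\phi(X_t)\xi_t\Bigm|\Xi\Bigr]\Bigr)^2\le C|J|\min\{n,\ L_n^2/\delta\}.
\]
\end{proposition}

\begin{proof}
The bound \(n|J|\) holds even without conditioning. For the other bound, choose an integer \(2\le\tau_n\le CL_n\) with \(|p_{\tau_n-1}-1|\le1/n\). Let \(t_1<\dots<t_R\) be the times in one residue class modulo \(\tau_n\), and let \(W\) be the corresponding part of the sum. By the triangle inequality, it suffices to prove
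\begin{equation}\label{eq:class}
\E\bigl(\E[W\mid\Xi]\bigr)^2\le C|J|/\delta .
\end{equation}

\emph{Step 1: reduction to independent transitions.}
Put \(A_i=X_{t_i}\) and \(B_i=X_{t_i+1}\). Let \(\mathcal G_0\) be generated by \(A_1\), \(B_R\) and the unordered set of pairs \((B_i,A_{i+1})\), \(i<R\). Given all \((A_i,\xi_{t_i})\), the remaining pieces of the path are independent, with laws determined by their endpoints. The interior pieces have equal length, so the conditional law of \(\Xi\) is \(\mathcal G_0\)-measurable. Hence \(\E[W\mid\Xi]=\E[\E[W\mid\mathcal G_0]\mid\Xi]\), and we may replace \(\Xi\) by \(\mathcal G_0\) in \eqref{eq:class}.

The law of \((A_i,\xi_{t_i})_{i\le R}\) has density \(\prod_{i<R}p_{\tau_n-1}(B_i,A_{i+1})\) with respect to the law under which all these variables are independent. This density is positive, at most \(e\), and \(\mathcal G_0\)-measurable. Conditional expectations given \(\mathcal G_0\) thus agree under the two laws, and we may work under the independent one.

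Realise it as follows. Take independent uniform points \(x_1,\ldots,x_R\), independent standard Gaussians \(\xi_1,\ldots,\xi_R\), and an independent uniform order in which the labels are visited. Regard this order as a uniform cyclic order together with an independent first label. Put \(y_i=T(x_i)\) and \(\phi_i=\phi(x_i)\), so that \(W=\sum_i\phi_i\xi_i\). Let \(\mathcal G\) record the points \(x_i\), the first label and, for each label, the value \(y_j+\delta\xi_j\pmod1\) of its cyclic predecessor \(j\), without the label \(j\) itself. Then \(\mathcal G\supseteq\mathcal G_0\), so it suffices to bound \(\E(\E[W\mid\mathcal G])^2\).

\emph{Step 2: reordering excursions.}
Condition on the points \(x_i\). Let \(G\) be a set of labels whose \(y_i\) lie in a short arc and have mean \(\bar y\). Put \(v_i=(y_i-\bar y)/\delta\) for \(i\in G\). Let \(\sigma_G\) be the cycle induced on \(G\). Define \(\zeta_G=\sigma_G(v+\xi_G)\), whose \(j\)th entry is \(v_i+\xi_i\) for the predecessor \(i\) of \(j\) within \(G\).

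Cutting the full cycle after each label of \(G\) produces one string ending in each \(j\in G\). Cyclic orders correspond bijectively to pairs consisting of such a set of strings and a cycle on \(G\). Hence the strings, the first label and the noise outside \(G\) are jointly independent of \((\sigma_G,\xi_G)\). Together with \(\zeta_G\) they determine \(\mathcal G\), because the value preceding the string that ends in \(j\) is \(\bar y+\delta(\zeta_G)_j\). For a vector \(a\) supported in \(G\), it follows that
\[
\E[a^\top\xi\mid\mathcal G]=\E[\psi_G\mid\mathcal G],\qquad\text{where }\psi_G=\E[a^\top\xi\mid\zeta_G].
\]
For disjoint sets \(G\), the pairs \((\sigma_G,\xi_G)\) are independent. The variables \(\psi_G\) are then independent and centred, so their second moments add.

\emph{Step 3: decomposition of the coefficients.}
Put \(k=\lfloor\sqrt{R\delta}\rfloor\). If \(k<32\), then \(\E W^2\le R|J|\) already gives \eqref{eq:class}. Otherwise cover \(J\) by at most \(2|J|/\delta\) disjoint arcs of length \(\delta\), and cut each arc into \(k\) equal cells. The expected number of points \(y_i\) in a cell lies in \([k,2k]\). Call an arc \emph{good} if each of its cells contains between \(k/2\) and \(4k\) points. By the Chernoff and Cauchy--Schwarz inequalities, the expected number of points in arcs that are not good is at most \(Ck^2(ke^{-ck})^{1/2}\le C\) per arc. The corresponding part of \(W\) has second moment at most \(C|J|/\delta\).

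Given the points \(y_i\), the \(\phi_i\) are independent and centred. In a good arc, let \(G_1,\ldots,G_k\) be the sets of labels in the successive cells, and let \(\bar\phi\) be the mean of the \(\phi_i\) over the arc. The variable \(\bar\phi\sum\xi_i\), summed over the labels of the arc, has second moment at most one. These variables are orthogonal for different arcs, so they too contribute at most \(C|J|/\delta\).

It remains to treat the coefficients \(\phi_i'=\phi_i-\bar\phi\). Put \(V_j=\sum_{l\le j}\sum_{i\in G_l}\phi_i'\), so that \(V_0=V_k=0\), and define
\[
a^{(j)}=\phi'\one_{G_j}+\frac{V_{j-1}}{\#G_j}\one_{G_j}-\frac{V_j}{\#G_{j+1}}\one_{G_{j+1}},\qquad 1\le j\le k.
\]
For \(j=k\) the last term is omitted and \(G_{k+1}=\emptyset\). These vectors add up to \(\phi'\), and each has coordinate sum zero. Given the \(y_i\), we have \(\E V_j^2\le4k^2\), and hence \(\E|a^{(j)}|^2\le Ck\).

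The set \(G=G_j\cup G_{j+1}\) has between \(k/2\) and \(8k\) elements, and its vector \(v\) satisfies \(|v|^2\le8k(2/k)^2=32/k\). Lemma~\ref{lem:cycle} with \(a=a^{(j)}\) gives \(\E\psi_G^2\le C/k\). The sets \(G\) with \(j\) even, taken over all good arcs, are disjoint, and so are those with \(j\) odd. By Step~2, each of the two families contributes at most \((2|J|/\delta)\cdot k\cdot C/k\). Adding the four parts proves \eqref{eq:class}.
\end{proof}

\subsection{Minimax optimality}

\begin{theorem}\label{thm:lower}
For \(\delta\le\delta_0\) and every \(n\ge2\), there are maps \(T_0,T_1\in\mathcal F\) without break points, both with uniform stationary density, such that
\[
d(T_0,T_1)=2\varepsilon_*/L_n^2
\]
and, for every \(B\ge1\), the laws of \(B\) independent unordered windows under \(T_0\) and \(T_1\) are within \(C\sqrt B/L_n\) in total variation. If \(n\le1/\delta\), the same holds for ordered windows.
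\end{theorem}

\begin{proof}
Put \(h_*=\varepsilon_*^{1/s}\), which lies in \([\delta,\frac12]\), and \(\kappa=\varepsilon_*/L_n^2\). Fix a smooth \(\chi\ge0\) supported in \((0,1)\) with maximum one. Let \(\varphi(y)=\chi(y/h_*)\) on \([0,1]\), and extend it by \(\varphi(y+1)=-\varphi(y)\). For \(0\le\theta\le1\), define
\[
\Psi_\theta(y)=\frac y2+\theta\kappa\varphi(y),\qquad T_\theta=\Psi_\theta^{-1}\pmod1 .
\]
Since \(\Psi_\theta(y+2)=\Psi_\theta(y)+1\) and \(\|\kappa\varphi\|_{C^s}\le CL_n^{-2}\), each \(T_\theta\) is a circle map in \(\mathcal U\). It preserves Lebesgue measure because \(\Psi_\theta'(y)+\Psi_\theta'(y+1)=1\). Also \(d(T_0,T_1)=2\kappa\).

At \(x=\Psi_\theta(y)\) we have \(\partial_\theta T_\theta(x)=-\kappa\varphi(y)/\Psi_\theta'(y)\). Given \(T_\theta(X_0)=y\), the two preimages have probabilities \(\Psi_\theta'(y)\) and \(\Psi_\theta'(y+1)\). The conditional mean of \(\partial_\theta T_\theta(X_0)\) is therefore zero. Thus Proposition~\ref{prop:fisher} applies to \(\phi=\partial_\theta T_\theta/(3\kappa)\) and \(J=[0,h_*]\).

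The law of \(X_0\) does not depend on \(\theta\). Differentiating the transition densities shows that the likelihood score of \(\Xi\) is
\[
\E\Bigl[\delta^{-1}\sum_{t=0}^{n-2}\partial_\theta T_\theta(X_t)\,\xi_t\Bigm|\Xi\Bigr].
\]
The Fisher information of \(B\) unordered windows is consequently at most
\[
CB\kappa^2\delta^{-2}h_*L_n^2\min\{n,1/\delta\}=CB/L_n^2 .
\]
By the Cauchy--Schwarz inequality, the derivative in \(\theta\) of the probability of any event is at most the square root of this number. Integrating over \([0,1]\) proves the first assertion. For ordered windows the information is at most \(CB\kappa^2\delta^{-2}h_*n\), which proves the second.
\end{proof}

\begin{corollary}\label{cor:minimax}
Let \(\delta\to0\) with \(n\ge\delta^{-1/s}L^{33}\). Consider maps in \(\mathcal F\) without break points, and a fixed number of unordered windows, at least two from the baseline regime and at least one from the current regime. The smallest uniform distance at which all changes can be detected with vanishing error probabilities lies between
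\[
\varepsilon_*/\log^2(n/\delta)\qquad\text{and}\qquad C\varepsilon_*\log^{14}(1/\delta).
\]
The same bounds hold for the minimax accuracy of estimating the baseline map. Histograms with \(\lceil1/\delta\rceil\) bins attain the upper bounds.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:estimation}, \ref{thm:null} and~\ref{thm:power}. By Theorem~\ref{thm:lower}, the two error probabilities of any test between \(T_0\) and \(T_1\) sum to at least \(1-o(1)\). An estimator with error less than \(\varepsilon_*/L_n^2\) would decide between these two maps.
\end{proof}

\subsection{A single histogram is not enough}

Taking a difference of two histograms removes the unknown mean. Without this step, a small change of the invariant density can imitate the fluctuations of a different map.

\begin{proposition}\label{prop:one}
There is \(c_0>0\), independent of \(N\) and \(\delta\), such that for fixed \(N\ge2\) and \(\delta\in(0,1)\), all estimators \(\widehat T_n\) based on one histogram satisfy
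\[
\liminf_{n\to\infty}\ \sup_{T\in\mathcal U}\ \Prob\Bigl(\sup_x\|\widehat T_n(x)-T(x)\|\ge c_0\Bigr)\ge\frac12 .
\]
\end{proposition}

\begin{proof}
Fix distinct smooth Lebesgue-preserving maps \(T_0,T_1\in\mathcal U\), and put \(c_0=d(T_0,T_1)/3\). The other constants in this proof may depend on \(N\) and \(\delta\).

For \(z\in\R^N\) with sum zero, choose a trigonometric polynomial \(\varphi_z\), linear in \(z\), whose bin integrals are the \(z_j\). Put \(\rho_z=1+n^{-1/2}\varphi_z\). The operator \(Q_\delta\) is invertible on trigonometric polynomials. Uniformly for \(|z|\le\log n\), both \(P_{T_i}\rho_z\) and \(Q_\delta^{-1}\rho_z\) tend to \(1\) in \(C^s\). For large \(n\), let \(\Phi\) be the increasing circle diffeomorphism fixing \(0\) that transports the first density to the second. Then \(T_{i,z}=\Phi\circ T_i\) has stationary density \(\rho_z\) and tends to \(T_i\) in \(C^s\).

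The transition densities of these chains are bounded below and converge uniformly. The martingale central limit theorem, applied to \eqref{eq:gordin}, shows that under \(T_{i,z}\) the vector \(n^{-1/2}(H-n\one/N)\) converges in law to \(\mathcal N(z,\Sigma_i)\). Under hypothesis \(i\), draw \(z\) from \(\mathcal N(0,\Sigma_{1-i})\), and replace it by zero if \(|z|>\log n\). The limit law is then \(\mathcal N(0,\Sigma_0+\Sigma_1)\) under both hypotheses.

We pass to total variation by a standard smoothing argument; see, for example, \cite{rr}. Given the states at even times, those at odd times are independent with densities at least \(c\). Thus \(H\) is a mixture of translates of a uniform multinomial vector with \(\operatorname{Bin}(\lfloor n/2\rfloor,c)\) trials. Moving one count between two bins changes its law by \(O(n^{-1/2})\) in total variation. Hence translation by an integer vector \(v\) with sum zero changes it by at most \(C|v|/\sqrt n\).

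Drop the last, redundant, coordinate of \(H\). Add independent \(\mathcal N(0,a^2n)\) variables to the others and round to integers. This changes each of the two mixture laws by at most \(Ca+O(n^{-1/2})\). Before rounding, the two rescaled laws have densities with the same pointwise limit. By Scheff\'e's lemma their distance tends to zero. Letting \(n\to\infty\) and then \(a\to0\) shows that the two mixture laws of \(H\) merge in total variation. For large \(n\), an estimate with error below \(c_0\) identifies \(i\), and the proposition follows.
\end{proof}

\section{Algorithmic Implementation}\label{sec:alg}

The detector of Theorem~\ref{thm:power} stores \(N\) counters per window and never forms transition counts.

\begin{center}
\begin{minipage}{0.95\textwidth}
\hrule\vspace{0.5em}
\noindent\textbf{Algorithm 1. Change detection from histogram fluctuations}
\vspace{0.5em}\hrule\vspace{0.6em}
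\begin{algorithmic}[1]
\Require Histograms \(H_0,H_0'\), window histograms, and the parameters \(s,\lambda,K,L\).
\State Compute \(h,\varepsilon,w,\eta\) and list the matrices in \(\mathcal K\).
\For{each window histogram \(H_1\)}
\State Evaluate \(A(k)\) for \(k\in\mathcal K\), and \(H_1(J)-H_0(J)\) for \(J\in\mathcal J\).
\State Form \(S^*\), and raise an alarm if \(S^*>\eta\).
\EndFor
\end{algorithmic}
\vspace{0.5em}\hrule
\end{minipage}
\end{center}

There are \(O(N\varepsilon^{-s})\) matrices, each with \(O(NhL)\) nonzero entries. For fixed \(s\), the number of arithmetic operations after counting is therefore polynomial in \(N\), uniformly in \(n\). The same is true of the estimator in Theorem~\ref{thm:estimation} and the test in Theorem~\ref{thm:two}. The noise level enters these procedures only through its logarithm and the requirement \(N\delta\le2\).

\section{Conclusion}\label{sec:concl}

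The mean of a histogram contains only the invariant density, while its fluctuations contain the map. A few histograms therefore suffice to reconstruct a noisy expanding map and to detect changes that leave its stationary law unchanged. Up to logarithmic factors, the best possible accuracy is that of \(\min\{n,1/\delta\}\) ordered transitions. Beyond \(n=1/\delta\), longer windows bring at most a logarithmic gain in the worst case.

These results concern small noise in the dynamics and do not cover observational noise. The constants and logarithmic powers have not been optimised, and we make no claim about numerical performance at moderate \(\delta\). The exact logarithmic factors remain open, as does the optimal detection rate when the calibration histogram is omitted.

\end{document}
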